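\documentclass[a4paper,11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}\newcommand{\HH}{\mathbb H}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\tO}{\widetilde O}
\newcommand{\kN}{\kappa_{\mathrm N}}\newcommand{\kC}{\kappa_{\mathrm C}}
\DeclareMathOperator{\rk}{rk}\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Space Exponent of Near Neighbor and Density Sketches\\
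under Adversarial Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Near Neighbor (\textsf{ANN}) queries on $n$ points can be answered
from a sample of about $n/m$ of them, provided the query has $m$ points within
distance $r$. An adversary who sees the sample and deletes it defeats this method.
We determine how much memory is needed when such deletions are unrestricted.

For deciding whether a Euclidean ball of radius $r$ holds $m$ points or the ball
of radius $cr$ is empty, the optimal space in high dimension is
\[
 \min\bigl\{n,\ (n/m)^{\pi/\arccos(1/c^2)}\bigr\},
\]
up to factors polynomial in the dimension and the word length, and an arbitrarily
small loss in the exponent. The upper bound is a deterministic linear sketch. The
lower bound holds for every randomized streaming algorithm whose memory is revealed
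once, on streams of polynomial length. In $\ell_p$ with $1\le p\le2$ the same
formula holds with $c^p$ in place of $c^2$. For $p>2$ no finite exponent is possible.

For Approximate Kernel Density Estimation (\textsf{A-KDE}) with additive error $m$
in the kernel sum, the optimal Euclidean exponent is $\pi/\arccos\frac{2c}{1+c^2}$
for the ball kernel with slack $c$ in the radius, $2$ for the Gaussian kernel, and
infinite for compactly supported kernels without slack.
\end{abstract}

\section{Introduction}
Small summaries of large point sets are often built by sampling. A sample remains
representative as long as the updates to the data do not depend on it. This can
fail when the summary is published, or when the party that removes records also
has access to the index. We study two basic queries in that situation.

\paragraph{Approximate Near Neighbor (\textsf{ANN}):}
Locality-sensitive hashing (LSH) answers $(c,r)$-near neighbor queries with about
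$n^{1+\rho}$ words \cite{HIM12}. Danait, Das and Bhore \cite{DDB25} obtain
sublinear space from an occupancy assumption. If balls of radius $r$ hold about
$m=n^\eta$ points, hashing a sample takes about $(n/m)^{1+\rho}$ words. They prove
a lower bound of $\Omega(n/m)$ bits for the decision problem, a bound that does
not depend on $c$. Their turnstile theorem allows the deleted points to be exactly
the sampled ones. It therefore limits the deletions in a ball to the expected
number of points sampled there, which is a constant at the lowest sampling rate.

\paragraph{Approximate Kernel Density Estimation (\textsf{A-KDE}):}
Random Fourier features \cite{RR07} and \textsc{RACE} \cite{CS20} estimate kernel
sums from counters, so they handle deletions directly. Both require a positive
definite kernel. This excludes the indicator of a ball, whose relaxed form is
approximate range counting \cite{AM00}.

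\begin{center}
\emph{If deletions are unrestricted and may depend on the sketch, when is sublinear
space possible, and how does the space depend on the approximation factor?}
\end{center}

The answer depends on what the source of the updates can see.

\paragraph{Oblivious Turnstile:}
If the stream is fixed in advance, $\ell_1$-sampling \cite{JW18} solves the
decision problem with about $n/m$ samples, for every $c$ and every norm. Other
geometric problems are harder here: Padaki, Singal and Waingarten \cite{PSW26}
prove an $n^{\widetilde\Omega(1/c^2)}$ bound for Euclidean diameter.
Bul\'anek et al.\ \cite{BKMNS26} derive oblivious sketches for linear queries from
matrix factorizations.

\paragraph{Exposed Turnstile:}
We consider algorithms that stay correct when their memory is revealed once. They
include all deterministic algorithms, and all algorithms robust to computationally
unbounded white-box adversaries \cite{ABJ22}. The closest earlier results concern
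frequency estimation, where there is no geometry. Deterministic estimation with
error $\varepsilon n$ needs $\Omega(\varepsilon^{-2})$ space on streams of
unbounded length \cite{Gan08}, and $O(\varepsilon^{-2}\log N)$ measurements suffice
for a universe of size $N$ \cite{NNW14}. We know of no earlier lower bound for our
problems whose exponent depends on $c$.

\subsection{Problem Definitions}
Points lie in $U=\{0,\dots,\Delta\}^d$ with the $\ell_p$ distance, and $B(q,r)$ is
the closed ball. The data set is a multiset $P\in\Z_{\ge0}^U$, and
$P(A)=\sum_{x\in A}P_x$. An update inserts a point or deletes a point that is
present. At query time $\|P\|_1\le n$; the data set may be larger in between.
Throughout, $1\le m\le n$ is an integer and
\[ k=n/m. \]
The notation $\tO$ hides factors polynomial in $d$, $\log(2\Delta)$ and $\log n$.
Constants may depend on $c$, $p$ and any other parameter declared fixed.

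\begin{problem}[Turnstile $(c,r)$-\textsf{ANN} with occupancy $m$]\label{p:ann}
Given $q\in U$, answer \textsc{near} if $P(B(q,r))\ge m$ and \textsc{far} if
$P(B(q,cr))=0$. Otherwise both answers are valid.
\end{problem}

This is the decision problem of \cite{DDB25}, with occupancy at least $m$ and no
distributional assumption. Remark~\ref{r:report} shows that in our model, returning
an actual data point needs nearly linear space.

\begin{problem}[Turnstile \textsf{A-KDE}]\label{p:kde}
Given $q\in U$:
(a) for the ball kernel with slack $c$, return a number between $P(B(q,r))-m$ and
$P(B(q,cr))+m$;
(b) for a kernel $K$ with bandwidth $r$, return
$\sum_xP_xK(\|x-q\|_2/r)$ with additive error at most $m$.
\end{problem}

An algorithm with $S\ge1$ bits has $2^S$ states, and arbitrary randomized rules
for changing state and for answering. A \emph{one-look adversary} inserts points,
reads the state, deletes points, and asks one query. It is computationally
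unbounded and does not see future coin flips. An algorithm is \emph{robust} if it
is correct with probability at least $2/3$ against every such adversary. Our lower
bounds do not charge for read-only tables that the adversary can see.

\subsection{Our Contributions}
For $b>1$ define
\[
 \kN(b)=\frac{\pi}{\arccos(1/b)},\qquad
 \kC(b)=\frac{\pi}{\arccos\bigl(2\sqrt b/(1+b)\bigr)} .
\]
Both functions are continuous, exceed $2$, and tend to infinity as $b\to1$.

\subsubsection{Our contributions to \textsf{ANN} (Problem~\ref{p:ann})}
\begin{enumerate}
\item \textbf{The exact exponent.} Let $1\le p\le2$ and $\kappa=\kN(c^p)$. There is
a deterministic sketch of $\tO(\min\{n,k^\kappa\})$ bits (Theorem~\ref{t:upper}).
For every fixed $\varepsilon>0$, every robust algorithm needs
$\Omega(\min\{n,k^{\kappa-\varepsilon}\}/\log^3n)$ bits, already in dimension
$O(\log n)$ and on streams of length $n^{O(1)}$ (Theorem~\ref{t:lower}).
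\item \textbf{A sharp occupancy threshold.} It follows that for $m=n^\eta$ and
polylogarithmic dimension, space $n^{1-\Omega(1)}$ is possible if and only if
$\eta>1-\frac1\pi\arccos(c^{-p})$.
\item \textbf{A transition at $p=2$.} For $2<p\le\infty$, nearly linear space is
necessary for every fixed $c$ and every fixed $\eta<1$ (Theorem~\ref{t:bigp}).
\end{enumerate}

\subsubsection{Our contributions to \textsf{A-KDE} (Problem~\ref{p:kde})}
For the ball kernel the exact exponent is $\kC(c^p)$ (Theorem~\ref{t:ball}). It is
$2$ for the Gaussian kernel, while kernels such as Epanechnikov's have no finite
exponent (Theorem~\ref{t:kernels}). On oblivious streams, $O(k^2)$ samples suffice
in all three cases.

\begin{table}[ht]\centering
\caption{Euclidean space. The first three rows give the exponent of $k=n/m$.}
\smallskip
\begin{tabular}{lcccc}\toprule
 & $c=1.1$ & $c=\sqrt2$ & $c=2$ & $c\to\infty$\\\midrule
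\textsf{ANN}, oblivious stream & 1 & 1 & 1 & 1\\
\textsf{ANN}, robust & 5.25 & 3 & 2.38 & 2\\
Ball kernel, robust & 33.0 & 9.24 & 4.88 & 2\\\midrule
Threshold on $\eta$ for robust \textsf{ANN} & 0.81 & $2/3$ & 0.58 & $1/2$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques and their origins.}
The sketch applies random Fourier features \cite{RR07} to a \emph{signed} mixture
of kernels $e^{-t\|x\|_p^p}$. The best mixture is governed by the harmonic measure
of a slit in a half-plane, which gives the arccosine. Combining duality with complex
analysis in this way is familiar from population recovery \cite{PSW17}.

The lower bound has three steps. First, we replace the algorithm by a subgroup of
$\Z^U$ (Lemma~\ref{l:group}). Such reductions go back to \cite{Gan08,LNW14}; see
also \cite{KP20}. Our proof adapts to the one-look adversary the Fourier method,
based on dissociated sets, of Hosseini, Lovett and Yaroslavtsev \cite{HLY19} and
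Jiang, Liu and Yu \cite{JLY26}. Second, we replace the subgroup by a real feature
map (Lemma~\ref{l:linear}). Lattices were used to pass from integer to real
sketches in \cite{GLWYZ25}. The new point here is that the reverse Minkowski
theorem \cite{RS17} makes the rounding cost nearly linear in the sketch size. This
is what allows the bound to reach $n$. Third, we fool the feature map by a second
moment argument in the spirit of Gluskin and Ganguly (see \cite{NNW14}).

\section{Preliminaries}
\subsection{Random Fourier Features}
For $1\le p\le2$ and $t\ge0$ there is a random $\omega\in\R^d$, with independent
symmetric $p$-stable coordinates, such that
\begin{equation}\label{e:stable}
 \E\cos(2\pi\langle\omega,x\rangle)=\exp(-t\|x\|_p^p/r^p)\qquad(x\in\R^d).
\end{equation}

\subsection{The Slit Half-Plane}\label{s:slit}
Let $\HH=\{w\in\mathbb C:\operatorname{Re}w>0\}$ and fix $b>1$. We treat two cases
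together, (N) for near neighbors and (C) for counting:
\[
 \text{(N)}\ \ J(w)=\frac wb,\ \ E=[b,\infty);\qquad
 \text{(C)}\ \ J(w)=\frac{w+b/w}{1+b},\ \ E=[0,1]\cup[b,\infty).
\]
In both cases $J$ maps $\HH$ into itself and nonzero imaginary numbers to imaginary
numbers. For $w\in\HH$, we have $J(w)\in[1,\infty)$ exactly when $w\in E$. Put
$\zeta=\arccos(\min_{[1,b]}J)$ and $\kappa(b)=\pi/\zeta$. This equals $\kN(b)$ in
case (N) and $\kC(b)$ in case (C). The next lemma is an instance of the classical
two-constants theorem.

\begin{lemma}\label{l:two}
Let $H$ be entire, with $|H|\le1$ on $\HH$ and $|H|\le\epsilon$ on $E$, where
$0<\epsilon\le1$. Then $|H|\le\epsilon^{1-2/\kappa(b)}$ on $[1,b]$.
\end{lemma}
\begin{proof}
The principal arccosine is holomorphic on $\HH\setminus[1,\infty)$. Its real part
lies in $(0,\pi/2)$, tends to $0$ on $[1,\infty)$, and tends to $\pi/2$ on the
imaginary axis. So $h=1-\frac2\pi\operatorname{Re}\arccos J$ is bounded and harmonic
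on $\HH\setminus E$. Away from $0$, its boundary values are $1$ on $E$ and $0$ on
the imaginary axis. The function $\ln|H|-h\ln\epsilon$ is subharmonic and bounded
above, with upper limit at most $0$ at every boundary point other than $0$ and
$\infty$. By Lindel\"of's maximum principle, which permits finitely many exceptional
points, it is at most $0$. Finally, $h\ge1-2\zeta/\pi$ on $(1,b)$, and the endpoints
follow by continuity.
\end{proof}

We also use the Paley--Wiener theorem. If $F$ is holomorphic on $\HH$ and
$V=\sup_{x>0}\int|F(x+iy)|^2dy$ is finite, then $F(w)=\int_0^\infty e^{-tw}\nu(t)\,dt$
for a function $\nu$ with $2\pi\|\nu\|_2^2=V$.

\subsection{Lattices}
The determinant of a lattice is taken within its span, and $\det\{0\}=1$.
Sublattices may have any rank. We write $e(a)=e^{2\pi ia}$.

\begin{theorem}[Reverse Minkowski theorem \cite{RS17}]\label{t:rm}
Let $\cL$ have rank $j\ge1$, and suppose all its sublattices have determinant at
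least $1$. Then $\sum_{w\in\cL}e^{-\pi t^2\|w\|_2^2}\le3/2$ for
$t=10(\log_2j+2)$.
\end{theorem}

We need the following known consequence \cite{DR16,RS17}, and include its proof.

\begin{lemma}\label{l:cover}
Let $\cL$ have rank $j\ge1$, and suppose $\det\cL\le4^{j-\rk\cM}\det\cM$ for every
sublattice $\cM$. Then every $y\in\spn\cL$ is within distance
$40(\log_2j+2)\sqrt j$ of $\cL$.
\end{lemma}
\begin{proof}
A primitive sublattice $\cM'$ of the dual $\cL^*$ has determinant
$\det\cM/\det\cL$, where $\cM=\cL\cap(\cM')^\perp$ has rank $j-\rk\cM'$. So
Theorem~\ref{t:rm} applies to $4\cL^*$. Let $\sigma=40(\log_2j+2)$ and
$G(a)=\sum_{w\in\cL}e^{-\pi\|w-y\|_2^2/a^2}$. For $a\ge\sigma$, Poisson summation gives
\[
 a^{-j}\det(\cL)\,G(a)=\sum_{w\in\cL^*}e^{-\pi a^2\|w\|_2^2}e(\langle w,y\rangle)
 \in[1/2,3/2].
\]
Hence $G(2\sigma)\le3\cdot2^jG(\sigma)$. Comparing the sums term by term gives
$G(2\sigma)\ge\exp(3\pi\dist(y,\cL)^2/4\sigma^2)\,G(\sigma)$. Together these imply
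$\dist(y,\cL)^2\le\sigma^2j$.
\end{proof}

\section{Turnstile $(c,r)$-Approximate Near Neighbor}
\subsection{The Algorithm}
Let $1\le p\le2$. Algorithm~\ref{a:sketch} takes a real function $\nu$ on
$(0,\infty)$, to be chosen in Lemma~\ref{l:profile}. Write
\[ F(u)=\int_0^\infty e^{-tu}\nu(t)\,dt,\qquad\Gamma=\|\nu\|_1 . \]
The algorithm estimates $\sum_xP_xF(\|x-q\|_p^p/r^p)$. Its parameters are
$L=\lceil8\Gamma^2\ln(2(2\Delta+1)^d/\delta)\rceil$ and $Q=\lceil10\Gamma\rceil$,
where $\delta$ is the failure probability of the setup.

\begin{algorithm}[ht]\DontPrintSemicolon
\caption{Signed kernel sketch}\label{a:sketch}
\textit{Setup (public):}\;
\For{$l=1$ \KwTo $L$}{
 Draw $t_l$ with density $|\nu|/\Gamma$, and set $\sigma_l=\sgn\nu(t_l)$\;
 Draw $\omega_l$ as in \eqref{e:stable} with $t=t_l$, and set $C_l=(0,0)$\;
 Let $A_l(x)\in\Z^2$ approximate
 $Q(\cos2\pi\langle\omega_l,x\rangle,\sin2\pi\langle\omega_l,x\rangle)$
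 within $1$ in each coordinate\;}
\BlankLine
\textit{Insertion or deletion of $x$:} add $A_l(x)$ to $C_l$, or subtract it, for every $l$\;
\BlankLine
\textit{Query $q$:} compute
$Z=\frac{\Gamma}{LQ^2}\sum_l\sigma_l\langle C_l,A_l(q)\rangle$\;
\Return \textsc{near} if $Z>5n/2$, and \textsc{far} otherwise\;
\end{algorithm}

The counters are stored modulo $2n(Q+1)+1$, which determines their values at query
time. To evaluate $A_l$ it is enough to store $\omega_l$ modulo $1$, with
$O(\log(d\Delta Q))$ bits per coordinate.

\subsection{Correctness}
We first show that one choice of the random table works for all inputs.

\begin{lemma}\label{l:features}
With probability at least $1-\delta$ over the setup, for all $P$ with
$\|P\|_1\le n$ and all $q\in U$,
\[ \Bigl|Z-\sum_xP_xF(\|x-q\|_p^p/r^p)\Bigr|\le n . \]
\end{lemma}
\begin{proof}
By \eqref{e:stable}, $\Gamma\sigma_l\cos2\pi\langle\omega_l,x-q\rangle$ has mean
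$F(\|x-q\|_p^p/r^p)$, and it lies in $[-\Gamma,\Gamma]$. By Hoeffding's inequality,
its average over $l$ is off by more than $1/2$ with probability at most
$2e^{-L/8\Gamma^2}$. Take a union bound over the $(2\Delta+1)^d$ differences $x-q$.
Next, $Q^{-2}\langle A_l(x),A_l(q)\rangle$ is within $5/Q$ of
$\cos2\pi\langle\omega_l,x-q\rangle$, so rounding adds at most $5\Gamma/Q\le1/2$.
Each data point therefore contributes an error of at most $1$.
\end{proof}

It remains to find a profile $F$ that falls steeply and has small $\Gamma$.

\begin{lemma}\label{l:profile}
Fix $b>1$ and one of the cases (N), (C). For every $k\ge1$ there is $\nu$ with
$\Gamma=O((k\log2k)^{\kappa(b)/2})$ such that $F$ is nonnegative and nonincreasing
on $[0,\infty)$, $F(1)\ge4k$ and $F(b)\le1$. In case (C), also $F(0)\le F(1)+1$.
\end{lemma}
\begin{proof}
The cosine maps the strip $|\operatorname{Re}\vartheta|<\pi/2$ onto $\HH$, with
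fibres $\{\pm\vartheta\}$. Since $\cosh$ is even, for $\lambda\ge1$ the formula
$T_\lambda(\cos\vartheta)=\cosh(\lambda\vartheta)$ defines a holomorphic function on
$\HH$. It is bounded by $e^{\lambda\pi/2}$. On $[1,\infty)$, where $\vartheta$ is
imaginary, it takes values in $[-1,1]$. On $(0,1)$ we have
$T_\lambda(u)\ge\frac12e^{\lambda\arccos u}$. Define
\[
 g(w)=\frac{1+T_\lambda(J(w))}{2(1+w)^2},\qquad F(w)=\int_0^\infty g(w+t)\,dt .
\]
Then $F'=-g$ and $|g(w)|\le e^{\lambda\pi/2}/|1+w|^2$. Since
$|1+w+t|^2\ge|1+w|^2+t^2$, we also get $|F(w)|\le\frac\pi2e^{\lambda\pi/2}/|1+w|$.

By Paley--Wiener, $F$ is the Laplace transform of some $\nu$ with
$\|\nu\|_2=O(e^{\lambda\pi/2})$. This $\nu$ is real because $F$ is real on
$(0,\infty)$. The function $g=-F'$ is the transform of $t\nu(t)$, so in the same way
$\|t\nu\|_2=O(e^{\lambda\pi/2})$. Cauchy--Schwarz against $1/(1+t)$ gives
$\Gamma=O(e^{\lambda\pi/2})$. The representation extends to $u=0$ by continuity.

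On $(0,\infty)$ we have $g\ge0$, so $F$ is nonnegative and nonincreasing. On
$E\setminus\{0\}$ we have $g(u)\le(1+u)^{-2}$. This gives $F(b)\le1$, and
$F(0)-F(1)\le1$ in case (C). The function $\arccos J$ is Lipschitz near the point of
$[1,b]$ where it equals $\zeta$. So it is at least $\zeta-1/\lambda$ on a subinterval
of length $\Omega(1/\lambda)$, and
$F(1)\ge\int_1^bg=\Omega(e^{\lambda\zeta}/\lambda)$. Choose $\lambda$ so that
$e^{\lambda\zeta}=Ck\ln2k$ for a large constant $C$. Then $F(1)\ge4k$, and
$e^{\lambda\pi/2}=(Ck\ln2k)^{\kappa(b)/2}$.
\end{proof}

\begin{theorem}\label{t:upper}
Fix $1\le p\le2$ and $c>1$, and let $\kappa=\kN(c^p)$. Problem~\ref{p:ann} has a
deterministic linear sketch of $\tO(\min\{n,k^\kappa\})$ bits, including its tables,
that is correct on all streams and all queries. When $k^\kappa\le n$, updates and
queries take time $\tO(k^\kappa)$.
\end{theorem}
\begin{proof}
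Suppose $k^\kappa\le n$. Use case (N) of Lemma~\ref{l:profile} with $b=c^p$, and fix
a table satisfying Lemma~\ref{l:features}. Then $L=\tO(k^\kappa)$. If
$P(B(q,r))\ge m$, then $Z\ge4km-n=3n$. If $P(B(q,cr))=0$, then $Z\le2n$.

If $k^\kappa>n$, identify $U$ with a subset of a prime field of size larger than
$n+|U|$, and store $\sum_xP_xx^i$ for $0\le i<2n$. Two data sets differ in at most
$2n$ coordinates, so by the Vandermonde determinant these sums determine $P$.
\end{proof}

\begin{remark}[Negative weights are needed]
Let $\rho=c^{-p}$, the usual LSH exponent. If $\nu\ge0$, H\"older's inequality gives
$F(1)\le\Gamma^{1-\rho}F(c^p)^\rho$. Algorithm~\ref{a:sketch} then has exponent at
least $2/(1-\rho)$, which is strictly larger than $\pi/\arccos\rho$.
\end{remark}

\subsection{Lower Bound}
Write $z=z^+-z^-$ for the decomposition of $z\in\Z^U$ into its positive and
negative parts. Call $z$ \emph{fooling} if $\|z\|_1\le n$ and, for some query, no
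answer is valid for both data sets $z^+$ and $z^-$. The first lemma holds for any
query problem on multisets.

\begin{lemma}[From algorithms to subgroups]\label{l:group}
Let $N=|U|$, with $nN$ sufficiently large. Suppose an algorithm with $S\le n$ bits
is robust on streams of length at most $(nN)^7$. Then some subgroup of $\Z^U$ of
index $2^{O(S\log^2(nN))}$ contains no fooling vector.
\end{lemma}
\begin{proof}
Set
\[
 T=(nN)^3,\quad D=100T\,2^S,\quad\theta=10^{-6}/n,\quad
 M=\lceil\theta^{-2}\ln4D\rceil,\quad\ell=\lfloor\log_24D\rfloor+1 .
\]
For $\xi\in(\R/\Z)^U$, let $\|\xi\|$ be the largest distance of a coordinate from
$0$. Write $\hat\mu(\xi)=\sum_a\mu(a)e(\langle\xi,a\rangle)$.

\emph{Step 1: the insertions.}
Let $\mu_0$ be the law on $\Z^U$ with independent $\mathrm{Bin}(M,1/2)$ coordinates.
It satisfies $|\hat\mu_0(\xi)|=\prod_x|\cos\pi\xi_x|^M\le e^{-M\|\xi\|^2}$. Insert
independent blocks $X_1,\dots,X_T\sim\mu_0$, each in a fixed order, and put
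$X=\sum_tX_t$. Let $\Sigma=(\Sigma_0,\dots,\Sigma_T)$ list the states at the block
boundaries, with any public table included in $\Sigma_0$.

Given $\Sigma$, the blocks are independent, because the joint probability factors
over $t$. By Bayes' rule, their conditional laws satisfy
$\mu_t\le\mu_0/\Pr[\Sigma_t\mid\Sigma_0,\dots,\Sigma_{t-1}]$. The denominator is
below $1/D$ with probability at most $2^S/D$. So with probability at least $0.99$
we have $\mu_t\le D\mu_0$ for all $t$. Call such a $\Sigma$ \emph{good}, and fix one
in Steps 2 and 3.

\emph{Step 2: the subgroup.}
Let $\Phi(\xi)=\frac1T\sum_t(1-|\hat\mu_t(\xi)|^2)$. Then
$2\Phi(\xi)=\E|1-e(\langle\xi,Y\rangle)|^2$, where $Y$ is the difference of two
independent draws from $\mu_t$ for a uniform $t$. Hence $\sqrt\Phi$ is subadditive.

We claim that a set $\Omega$ with pairwise distances at least $\theta$, on which
$\Phi\le1/2$, has at most $4D$ elements. Some $t$ has
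$\sum_{\xi\in\Omega}|\hat\mu_t(\xi)|^2\ge|\Omega|/2$. In $L^2(\mu_0)$, the Gram
matrix of the characters in $\Omega$ has unit diagonal and other entries of modulus
at most $1/(4D)$. Its norm is therefore at most $1+|\Omega|/(4D)$. The function
$\mu_t/\mu_0$ has squared norm at most $D$, and its inner products with these
characters have moduli $|\hat\mu_t(\xi)|$. Thus
$|\Omega|/2\le D(1+|\Omega|/(4D))$, proving the claim.

Let $\Xi=\{\xi:\Phi(\xi)\le1/(2\ell^2)\}$. Take a longest sequence
$\xi_1,\xi_2,\dots$ in $\Xi$ whose subset sums have pairwise distances at least
$\theta$. It has fewer than $\ell$ terms. Otherwise its first $\ell$ terms would
give $2^\ell>4D$ separated sums, all with $\Phi\le1/2$. By maximality, every
$\xi\in\Xi$ is within $\theta$ of a combination of the $\xi_i$ with coefficients in
$\{0,\pm1\}$. Round the coordinates of each $\xi_i$ to multiples of
$1/\lceil\ell/\theta\rceil$, obtaining $\xi_i'$, and put
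\[ \Lambda_\Sigma=\{z\in\Z^U:\langle\xi'_i,z\rangle=0\text{ in }\R/\Z\text{ for all }i\}. \]
Its index is at most $\lceil\ell/\theta\rceil^\ell=2^{O(S\log^2(nN))}$. If
$z\in\Lambda_\Sigma$, $\|z\|_1\le n$ and $\xi\in\Xi$, then $\langle\xi,z\rangle$ is
within $\epsilon:=2\theta n=2\cdot10^{-6}$ of $0$.

\emph{Step 3: a shift by such a $z$ is barely visible.}
Let $f=\mu_1*\dots*\mu_T$ be the conditional law of $X$, and put
$f_1=f-f(\cdot-z)$. We show that $\|f_1\|_1\le0.01$.

Let $\chi$ be the odd $1$-periodic function with
$\chi(a)=\max\{0,\min\{a,2\epsilon-a\}\}$ on $[0,1/2]$. Expand
$g(a)=1-e(\chi(a))=\sum_jg_je(ja)$. By Cauchy--Schwarz and Parseval,
\[
 \sum_j|g_j|\le\|g\|_1+\|g'\|_2/\sqrt{12}
 \le8\pi\epsilon^2+4\pi\sqrt{\epsilon/12}<0.006 .
\]
So $f_2=\sum_jg_jf(\cdot-jz)$ has $\|f_2\|_1<0.006$. We have
$\hat f_1(\xi)=\hat f(\xi)(1-e(\langle\xi,z\rangle))$ and
$\hat f_2(\xi)=\hat f(\xi)g(\langle\xi,z\rangle)$. These agree on $\Xi$, by Step 2.
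Elsewhere they differ by at most
$2|\hat f(\xi)|\le2e^{-T\Phi(\xi)/2}\le2e^{-T/4\ell^2}$. By Fourier inversion, the
last bound also holds for $\|f_1-f_2\|_\infty$. The support of $f_1$ has at most
$2(MT+1)^N$ points, so
\[ \|f_1\|_1\le0.006+4(MT+1)^Ne^{-T/4\ell^2}\le0.01 . \]
The last step uses $\ell=O(n+\log N)$, $\log M=O(\log nN)$ and $T=(nN)^3$.

\emph{Step 4: the attack.}
Suppose that for every good $\Sigma$, the subgroup $\Lambda_\Sigma$ contains a
fooling vector $z$, with query $q$. The adversary makes the insertions of Step 1
and reads $\Sigma_T$. We may assume that it knows all of $\Sigma$. Indeed, it can
sample the earlier states from their conditional law, and the rest of the run does
not depend on them. If $\Sigma$ is not good, or some coordinate of $X$ is below $n$,
it deletes everything. This has probability at most $0.01+Ne^{-MT/8}\le0.02$.
Otherwise it flips a fair coin, deletes $X-z^+$ or $X-z^-$ in a fixed order, and
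asks $q$. The stream has length at most $2NMT\le(nN)^7$.

The remaining data set is $z^+$ or $z^-$, so a valid answer reveals the coin. Given
a good $\Sigma$, the laws of $X-z^+$ and $X-z^-$ are within total variation distance
$0.005$, by Step 3. The algorithm therefore succeeds with probability at most
$1/2+0.005+0.02<2/3$, a contradiction.
\end{proof}

A subgroup can encode modular checks that have no real counterpart. The next lemma
shows that all such checks can be satisfied at a cost of $O(s\log s)$ extra points.

\begin{lemma}[From subgroups to real features]\label{l:linear}
Let $\Lambda\subseteq\Z^U$ be a subgroup of index at most $2^s$, where $s\ge2$.
There are a set $R\subseteq U$ with $|R|\le s$ and vectors $v_x\in\R^R$, for
$x\in U$, with $\|v_x\|_2^2\le3$, such that the following holds. For every
$z\in\Z^U$ there is $y\in\Z^R$ with $z-y\in\Lambda$ and
\[ \|y\|_1\le\sqrt s\,\Bigl\|\sum_xz_xv_x\Bigr\|_2+O(s\log s). \]
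\end{lemma}
\begin{proof}
Write $\Lambda_R=\Lambda\cap\Z^R$. Let $R$ be an inclusion-maximal set such that
\begin{equation}\label{e:sparse}
 \det\cM\ge2^{\rk\cM}\quad\text{for every sublattice }\cM\subseteq\Lambda_R .
\end{equation}
The empty set qualifies, so $R$ exists. The lattice $\Lambda_R$ has rank $|R|$ and
determinant $[\Z^R:\Lambda_R]\le2^s$. Hence $|R|\le s$.

Let $\cL\subseteq\Lambda_R$ minimize $\det\cL/4^{\rk\cL}$. The minimum exists
because squared determinants are positive integers. Put $W=\spn\cL$, so that
$\cL=\Lambda_R\cap W$ by minimality. Let $\pr$ be the orthogonal projection of
$\R^R$ onto $W^\perp$. For a sublattice $\cM\subseteq\Lambda_R$ we have
$\det(\cM+\cL)=\det\cL\cdot\det(\pr\cM)$. Minimality then gives
$\det(\pr\cM)\ge4^{\rk(\pr\cM)}$. Apply Gram--Schmidt to a basis of $\cM$ that
extends a basis of $\cM\cap W$. Together with \eqref{e:sparse}, this gives
\begin{equation}\label{e:gain}
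 \det\cM\ge\det(\cM\cap W)\det(\pr\cM)\ge2^{\rk\cM+\rk(\pr\cM)} .
\end{equation}

Let $\mathbf 1_x$ be the unit vector at $x$. We find $a_x\in\Z^R$ with
$\mathbf 1_x-a_x\in\Lambda$ and $\|\pr a_x\|_2^2\le3$. For $x\in R$, take
$a_x=\mathbf 1_x$. For $x\notin R$, maximality of $R$ gives
$\cM'\subseteq\Lambda_{R\cup\{x\}}$ with $\det\cM'<2^{\rk\cM'}$. By
\eqref{e:sparse}, $\cM'$ is not contained in $\Z^R$. So $\cM'=\cM\oplus\Z w$, where
$\cM=\cM'\cap\Z^R$ and $w=i\mathbf 1_x-a_x$ for an integer $i\ge1$ and some
$a_x\in\Z^R$. Then
\[
 h\det\cM=\det\cM'<2^{\rk\cM+1},\qquad\text{where }h^2=i^2+\dist(a_x,\spn\cM)^2 .
\]
Since $h\ge1$, inequality \eqref{e:gain} forces $\pr\cM=\{0\}$ and $h<2$.
Therefore $\cM\subseteq W$, $i=1$ and $\|\pr a_x\|_2^2<3$.

Put $v_x=\pr a_x$. Given $z$, let $a=\sum_xz_xa_x$, so that $z-a\in\Lambda$. By
minimality, $\cL$ is zero or satisfies the hypothesis of Lemma~\ref{l:cover}. So
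some $w\in\cL$ is within distance $O(\sqrt s\log s)$ of $a-\pr a$. The vector
$y=a-w$ has $z-y\in\Lambda$ and
$\|y\|_2\le\|\sum_xz_xv_x\|_2+O(\sqrt s\log s)$. Finally,
$\|y\|_1\le\sqrt s\|y\|_2$.
\end{proof}

Next we construct a signed weighting of distances that every exponential nearly
annihilates. It is dual to the profile of Lemma~\ref{l:profile}. For $b>1$ and an
integer $j\ge2$, put $\gamma=b^{1/j}$. Let $I=\{1\}$ in case (N) and $I=[0,\gamma]$
in case (C).

\begin{lemma}\label{l:witness}
Let $\mathcal T\subset[0,\infty)$ be finite, $0<\alpha\le1/4$, and
$\beta=(4j\alpha)^{\kappa(b)/2}$. There is a finitely supported
$\psi:I\cup[b,\infty)\to\R$ with
\[
 \sum_u|\psi(u)|\le1,\qquad\sum_{u\in I}\psi(u)=\alpha,\qquad
 \Bigl|\sum_u\psi(u)e^{-tu}\Bigr|\le\beta\quad(t\in\mathcal T).
\]
\end{lemma}
\begin{proof}
Let $\delta_u$ be the unit mass at $u$. Consider the convex family
\[
 \psi=\alpha(\delta_1-\delta_b)+\sum_{u\in E}\sigma(u)(\delta_u-\delta_{\gamma u}),
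\]
where $\sigma$ is finitely supported and $\|\sigma\|_1\le1/4$. Each member has the
required support and the first two properties. Suppose none has the third. Separate
the image of the family in $\R^{\mathcal T}$ from the open cube of radius $\beta$.
This gives a real function $F(w)=\sum_{t\in\mathcal T}\nu_te^{-tw}$ with
$\sum_t|\nu_t|=1$, such that $\sum_u\psi(u)F(u)\ge\beta$ for every member $\psi$.

Let $H(w)=(F(w)-F(\gamma w))/2$, so that $|H|\le1$ on $\HH$. Put
$a=(F(1)-F(b))/2=\sum_{i=0}^{j-1}H(\gamma^i)$, and note that $a\le1$. Minimizing
over $\sigma$ gives
\[ 2\alpha a-\tfrac12\sup_E|H|\ge\beta . \]
So $\epsilon=4\alpha a$ satisfies $2\beta\le\epsilon\le1$ and $|H|\le\epsilon$ on
$E$. Lemma~\ref{l:two} gives $a\le j\epsilon^{1-2/\kappa(b)}$. This says
$\epsilon^{2/\kappa(b)}\le4j\alpha$, that is, $\epsilon\le\beta$, a contradiction.
\end{proof}

To turn $\psi$ into points, we add random noise to the query.

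\begin{definition}
Fix $b$, $j$ and $\tau>0$. A \emph{noise family} for $(U,r,c)$ consists of symmetric
stochastic matrices $\cN_u$ on $U$, for $u\in I\cup[b,\infty]$, such that:
\begin{enumerate}
\item[(i)] The rows of $\cN_\infty$ are uniform. For every $q$, a point drawn from
$\cN_u(q,\cdot)$ lies in $B(q,r)$ if $u\in I$, and outside $B(q,cr)$ if $u\ge b$,
except with probability at most $n^{-2}$.
\item[(ii)] For every finitely supported $\psi$ on $I\cup[b,\infty)$, the spectral
norm of $\sum_u\psi(u)\cN_u$ is at most
$\max_{i\in\{0,\dots,d\}}|\sum_u\psi(u)e^{-\tau iu}|$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:fool}
Suppose $n$ is large, $|U|\le n^{O(1)}$, and a noise family exists. Then every
algorithm that is robust on streams of length at most $(n|U|)^7$ uses
$\Omega(\min\{n,k^{\kappa(b)}\}/\log^3n)$ bits. This holds for Problem~\ref{p:ann}
in case (N), and for Problem~\ref{p:kde}(a) in case (C).
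\end{lemma}
\begin{proof}
Write $\kappa=\kappa(b)$ and $k_0=\min\{k,n^{1/\kappa}\}$. Suppose
$S\le c_0k_0^\kappa/\log^3n$ for a small constant $c_0$. Since $S\ge1$, we have
$k_0\ge32$. Lemma~\ref{l:group} gives a subgroup $\Lambda$ with no fooling vector
and index at most $2^s$, where $s=O(c_0k_0^\kappa/\log n)$. Take $R$ and $v_x$ from
Lemma~\ref{l:linear}. Take $\psi$ from Lemma~\ref{l:witness}, with $\alpha=8/k_0$
and $\mathcal T=\{0,\tau,\dots,d\tau\}$. Then $\beta=O(k_0^{-\kappa/2})$.

Choose $q\in U$ uniformly. Given $q$, let $z$ be the sum of $n'=\lfloor n/2\rfloor$
independent terms. Each term picks $u$ with probability $|\psi(u)|$, draws
$x\sim\cN_u(q,\cdot)$, and equals $\sgn(\psi(u))\mathbf 1_x$. With the remaining
probability it is zero. Consider three events.
\begin{itemize}
\item $\mathbf{E_1}$: every drawn point lies on the side prescribed by (i), and $R$
misses $B(q,cr)$. This fails with probability at most $(n+s)/n^2$, by (i); the
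statement about $R$ uses $u=\infty$.
\item $\mathbf{E_2}$: the signs of the terms with $u\in I$ sum to more than
$2n/k_0$. The sum has mean $n'\alpha\ge3n/k_0$ and variance at most $n$. So this
fails with probability at most $k_0^2/n$, which is $o(1)$ since $\kappa>2$.
\item $\mathbf{E_3}$: $\|\sum_xz_xv_x\|_2\le4(n\beta+\sqrt n)$.
\end{itemize}
Given $q$, the vector in $\mathbf{E_3}$ has mean
$n'\sum_{u,x}\psi(u)\cN_u(q,x)v_x$ and total variance at most $3n'$. Applying (ii)
to each coordinate of $x\mapsto v_x$ and averaging over $q$ gives
\[ \E\Bigl\|\sum_xz_xv_x\Bigr\|_2^2\le3n^2\beta^2+3n . \]
So $\mathbf{E_3}$ fails with probability at most $3/16$.

Fix an outcome in which all three events hold. Lemma~\ref{l:linear} gives
$y\in\Z^R$ with $z'=z-y\in\Lambda$ and
\[
 \|y\|_1\le4\sqrt s\,(n\beta+\sqrt n)+O(s\log s)=O(\sqrt{c_0}\,n)\le n/2 .
\]
Thus $\|z'\|_1\le n$. By $\mathbf{E_1}$ and $\mathbf{E_2}$, the vector $z'$ vanishes
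on $B(q,cr)\setminus B(q,r)$, and its sum over $B(q,r)$ exceeds $2n/k_0\ge2m$.

In case (C), the intervals of valid answers for $(z')^+$ and $(z')^-$ are therefore
disjoint. In case (N), all terms with $u\in I=\{1\}$ are positive, so $z'\ge0$ on
$B(q,cr)$. Then $(z')^+$ requires \textsc{near} and $(z')^-$ requires \textsc{far}.
In both cases $z'$ is fooling, a contradiction.
\end{proof}

\begin{theorem}[Space lower bound]\label{t:lower}
Fix $1\le p\le2$, $c>1$ and $\varepsilon>0$. For all large $n$ there are
$d=O(\log n)$ and $r$ such that, for every $m$, every robust algorithm for
Problem~\ref{p:ann} on $\{0,1\}^d$ uses
\[ \Omega\bigl(\min\{n,k^{\kN(c^p)-\varepsilon}\}/\log^3n\bigr) \]
bits. Streams of length $n^{O(1)}$ suffice for this bound.
\end{theorem}
\begin{proof}
We construct a noise family, in a way that covers both cases (N) and (C). Choose
$b>c^p$ with $\kappa(b)\ge\kappa(c^p)-\varepsilon$, and then $j$ with
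$b/\gamma>c^p$. Let $\cN_u$ flip each bit independently with probability
$\varphi(u)=(1-e^{-\tau u})/2$. As $\tau\to0$, the ratio
$\varphi(b)/\varphi(\gamma)$ tends to $b/\gamma$. So we can fix $\tau>0$ and a
constant $a$ with $\varphi(\gamma)<a<\varphi(b)/c^p$. Set $r^p=ad$.

On the cube, $\|x-q\|_p^p$ is the Hamming distance. Hoeffding's inequality gives (i)
for $d=\lceil C\log n\rceil$, with $C$ a large constant. A Walsh character of degree
$i$ is an eigenvector of $\cN_u$ with eigenvalue $e^{-\tau iu}$, which gives (ii).
Now apply Lemma~\ref{l:fool}.
\end{proof}

\begin{remark}[Reporting a point]\label{r:report}
Suppose a data point in $B(q,cr)$ must be returned whenever $P(B(q,r))\ge m$. Then
a robust algorithm needs $\Omega(n/\log^2n)$ bits for every $m\le n/4$. To see this,
take $U=\{0,1\}^{\lceil\log_2n\rceil}$, let $r$ be its diameter, and fix $n$ points
of $U$. Modulo a subgroup of index less than $2^n/(n+1)$, two distinct subsets of
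these points of equal size are congruent. An integer multiple $z$ of their difference
has $\|z^+\|_1=\|z^-\|_1\in[n/4,n/2]$. The supports of $z^+$ and $z^-$ are disjoint,
so $z$ is fooling, and Lemma~\ref{l:group} gives the bound. Hence a sketch that
reports points, as in \cite{DDB25}, needs some restriction on adversarial deletions.
\end{remark}

\subsection{Extension to $p>2$}
For $p>2$, a few long jumps move a point much farther than many short steps that
smooth functions equally well. This lets us take $b$ close to $1$, whatever $c$ is.

\begin{theorem}\label{t:bigp}
Fix $2<p\le\infty$, $c>1$ and any exponent $a>0$. For all large $n$ there are
$\Delta=O(1)$, $d=O(\log n)$ and $r$ such that, for every $m$, every robust
algorithm for Problem~\ref{p:ann} uses $\Omega(\min\{n,k^a\}/\log^3n)$ bits. Streams
of length $n^{O(1)}$ suffice.
\end{theorem}
\begin{proof}
First let $p<\infty$. Work in case (N) with $j=2$, and choose $b\in(1,2]$ with
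$\kN(b)\ge a$. Put $\tau=1/(4\Delta^2)$ and $r=d^{1/p}$. The matrix $\cN_u$ acts
independently on each coordinate, in two stages. First, the coordinate moves to each
of its neighbors in the path $\{0,\dots,\Delta\}$ with probability $1/4$, and
otherwise stays. Then it is resampled uniformly with probability $1-e^{-\tau(u-1)}$.

For $u=1$, every coordinate moves by at most $1$, so the point stays in $B(q,r)$.
For $u\ge b$, a coordinate is resampled with probability at least $\tau(b-1)/2$.
A uniform value has expected distance at least $\Delta/4$ from $q_i$. By Jensen's
inequality,
\[ \E|x_i-q_i|^p\ge\frac{b-1}{8\Delta^2}\Bigl(\frac\Delta4\Bigr)^p\ge2c^p \]
for a large enough constant $\Delta$, since $p>2$. Hoeffding's inequality gives (i)
for some $d=O(\log n)$.

The first stage is symmetric, with eigenvalues $\cos^2\frac{\pi l}{2(\Delta+1)}$ for
$0\le l\le\Delta$. Those with $l\ge1$ lie in $[0,e^{-\tau}]$. The second stage
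multiplies the corresponding eigenvectors by $e^{-\tau(u-1)}$ and fixes constants.
So a product eigenvector with $i$ nonconstant factors has eigenvalue
$\lambda e^{-\tau iu}$, where $\lambda\in[0,1]$ does not depend on $u$. This gives
(ii), and Lemma~\ref{l:fool} applies.

For $p=\infty$, take $r=1$ and the matrices built for $p=3$. Property (i) persists
because $\|x\|_\infty\ge d^{-1/3}\|x\|_3$.
\end{proof}

\section{Turnstile Approximate Kernel Density Estimation (\textsf{A-KDE})}
\subsection{The Algorithm}
For the ball kernel, the profile must also be nearly constant on $[0,1]$. This is
the purpose of the second slit in case (C). Run Algorithm~\ref{a:sketch} with the
profile of Lemma~\ref{l:profile} for that case and $b=c^p$, and return $Z/F(1)$.

\subsection{Correctness and Optimality}
\begin{theorem}\label{t:ball}
Fix $1\le p\le2$, $c>1$ and $\varepsilon>0$, and let $\kappa=\kC(c^p)$.
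Problem~\ref{p:kde}(a) has a deterministic linear sketch of
$\tO(\min\{n,k^\kappa\})$ bits. For some $d=O(\log n)$ and $r$, every robust
algorithm on $\{0,1\}^d$ uses $\Omega(\min\{n,k^{\kappa-\varepsilon}\}/\log^3n)$
bits, even on streams of length $n^{O(1)}$.
\end{theorem}
\begin{proof}
The profile lies in $[0,F(1)+1]$ everywhere. It is at least $F(1)$ on $[0,1]$ and
at most $1$ on $[c^p,\infty)$. By Lemma~\ref{l:features},
\[ F(1)\,P(B(q,r))-n\le Z\le F(1)\,P(B(q,cr))+2n . \]
Since $F(1)\ge4n/m$, the answer is valid. If $k^\kappa>n$, use power sums as in
Theorem~\ref{t:upper}. The lower bound is case (C) of the proof of
Theorem~\ref{t:lower}.
\end{proof}

\subsection{Extension to Other Kernels}
\begin{theorem}\label{t:kernels}
The following hold for Problem~\ref{p:kde}(b). The lower bounds are for robust
algorithms, a suitable bandwidth, $d=O(\log n)$, and streams of length $n^{O(1)}$.
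\begin{enumerate}
\item For $K(t)=e^{-t^2}$, $\tO(\min\{n,k^2\})$ bits suffice deterministically, and
$\Omega(\min\{n,k^2\}/\log^3n)$ bits are necessary.
\item Fix a nonincreasing $K$ that is positive on $[0,1)$ and zero on $(1,\infty)$.
For every fixed $a$, $\Omega(\min\{n,k^a\}/\log^3n)$ bits are necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The upper bound is that of \cite{RR07}. Apply Lemma~\ref{l:features} with $\nu$
a point mass of weight $k$ at $t=1$ and return $Z/k$, or use power sums if $k^2>n$.

For the lower bound, take $U=\{0,1\}^{\lceil\log_2n\rceil}$ and a bandwidth at which
distinct points have kernel value at most $1/n$. Suppose
$S\le c_0\min\{n,k^2\}/\log^3n$ for a small constant $c_0$, so that $k\ge8$. Take
$\Lambda$ and $R$ from Lemmas~\ref{l:group} and~\ref{l:linear}, pick $q\notin R$,
and let $z=4m\mathbf 1_q$. We obtain $y\in\Z^R$ with $z-y\in\Lambda$ and
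$\|y\|_1=O(m\sqrt s+s\log s)\le n/2$. The kernel sums at $q$ of the two parts of
$z-y$ differ by at least $4m-1>2m$. So $z-y$ is fooling, a contradiction.

(2) Choose $c>1$ with $\kN(c^2)>a$. An estimate with bandwidth $cr$ and error $m$
solves Problem~\ref{p:ann} with occupancy $\lceil3m/K(1/c)\rceil$. Apply
Theorem~\ref{t:lower} with $p=2$. If this occupancy exceeds $n$, then $k=O(1)$ and
the claim is trivial.
\end{proof}

\section{Conclusion}
We determined the space exponents of near neighbor detection and ball counting when
deletions may depend on the sketch. For $1\le p\le2$, signed mixtures of kernels
attain the optimal exponent among all robust streaming algorithms. For $p>2$, no
occupancy $n^\eta$ with $\eta<1$ permits polynomially sublinear space.

Several questions remain. Our sketch reads all its counters on every operation, and
we do not know whether the same space allows much faster queries. In particular, we
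do not resolve the question of \cite{DDB25} about removing the factor $k^\rho$ on
oblivious streams while keeping LSH query time. Our lower bound uses repeated points,
intermediate data sets polynomially larger than $n$, and a computationally unbounded
adversary. It is open how the exponent changes if any of these is disallowed.

\begin{thebibliography}{99}\small
\bibitem{ABJ22} M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun,
D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS 2022.
\bibitem{AM00} S. Arya, D. M. Mount. Approximate range searching.
\emph{Computational Geometry}, 2000.
\bibitem{BKMNS26} J. Bul\'anek, R. Kumar, R. Meka, J. Nelson, T. Sarl\'os.
A matrix factorization approach in turnstile streaming. arXiv:2607.28819.
\bibitem{CS20} B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate
kernel density estimation on streaming data. WWW 2020.
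\bibitem{DR16} D. Dadush, O. Regev. Towards strong reverse Minkowski-type
inequalities for lattices. FOCS 2016.
\bibitem{DDB25} V. Danait, S. Das, S. Bhore. Sublinear sketches for approximate
nearest neighbor and kernel density estimation. arXiv:2510.23039.
\bibitem{Gan08} S. Ganguly. Lower bounds on frequency estimation of data streams.
CSR 2008.
\bibitem{GLWYZ25} E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting
linear sketches: optimal lower bounds and adversarial robustness. STOC 2025.
\bibitem{HIM12} S. Har-Peled, P. Indyk, R. Motwani. Approximate nearest neighbor:
towards removing the curse of dimensionality. \emph{Theory of Computing}, 2012.
\bibitem{HLY19} K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear
sketching under modular updates. CCC 2019.
\bibitem{JW18} R. Jayaram, D. P. Woodruff. Perfect $L_p$ sampling in a data stream.
FOCS 2018.
\bibitem{JLY26} C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still)
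as well be linear sketches, for polynomial-length streams. Preprint, April 2026.
\bibitem{KP20} J. Kallaugher, E. Price. Separations and equivalences between
turnstile streaming and linear sketching. STOC 2020.
\bibitem{LNW14} Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms
might as well be linear sketches. STOC 2014.
\bibitem{NNW14} J. Nelson, H. L. Nguyen, D. P. Woodruff. On deterministic sketching
and streaming for sparse recovery and norm estimation. arXiv:1206.5725.
\bibitem{PSW26} A. Padaki, K. Singal, E. Waingarten. A near-optimal space lower bound
for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089.
\bibitem{PSW17} Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population
recovery. COLT 2017.
\bibitem{RR07} A. Rahimi, B. Recht. Random features for large-scale kernel machines.
NIPS 2007.
\bibitem{RS17} O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem.
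STOC 2017; \emph{Annals of Mathematics}, 2024.
\end{thebibliography}
\end{document}
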